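# A Sharp Dimension-Free Rate for Restoration Networks as Implicit Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained for one restoration task can serve as the prior in other inverse problems. For the Deep Restoration Priors (DRP) method, Hu, Delbracio, Milanfar and Kamilov proved that the smallest squared subgradient norm over $t$ iterations is $O(1/t)$. They assumed an injective degradation operator and a regularizer with Lipschitz gradient. We remove both assumptions and determine the worst-case rate for least-squares data terms. It is $(\log t)^{2\lfloor E\rfloor-4}/t^2$, where $E\ge2$ bounds a normalized value of the objective at the initial point. After rescaling, the constant depends only on $E$ and the step-size, so the bound is uniform over priors, operators and dimensions. We prove a matching lower bound for every non-integer $E>2$.

## 1 Introduction

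Recovering an image from degraded measurements requires prior information, and pre-trained networks are a common source of it. Plug-and-play (PnP) methods use a denoiser for this purpose. The *Deep Restoration Priors* (DRP) method of Hu et al. (2024) instead uses a network trained to invert a general linear degradation $H$. If the network is the *minimum mean-squared error* (MMSE) estimator, DRP descends an explicit objective.

The convergence theorem for DRP leaves two questions open. First, it requires $H^{\mathsf T}H\succ0$, which fails for the super-resolution networks used in the accompanying experiments. Second, its $O(1/t)$ rate is the generic rate of nonconvex proximal descent, although the regularizer has a special form: it is the negative logarithm of a Gaussian mixture.

This paper answers both questions without changing the algorithm. We show that the $O(1/t)$ guarantee holds for every $H$ and every prior with a finite mean. For least-squares and piecewise least-squares data terms, the rate improves to $1/t^2$ up to logarithms. The power of the logarithm is set by the initial objective value alone, and we show that it cannot be lowered.

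The proofs are given in the appendix.

## 2 Background

**Inverse Problems.** To estimate $x\in\mathbb R^n$ from noisy measurements $y\approx Ax$, one typically minimizes $f=g+h$, with a data-fidelity term $g$ and a regularizer $h$. Gaussian noise leads to $g(x)=\frac12\|Ax-y\|^2$.

**Restoration Operators as Priors.** Theorem 2 of Hu et al. (2024) gives subgradients $w^k\in\partial f(x^k)$ with $\min_{k\le t}\|w^k\|^2\le C(f(x^0)-f^*)/t$. It assumes a non-degenerate prior density, an $L$-Lipschitz $\nabla h$, the bound $H^{\mathsf T}H\succeq\mu I\succ0$, and a step-size $\gamma<\mu/L$. Later work treats stochastic ensembles of restoration operators (Hu et al., 2025; Terris et al., 2025).

**Convergence Rates.** For MMSE denoisers, Pritchard and Parhi (2026) and Hurault (2026) obtain $O(1/t)$ rates for the squared gradient norm. Renaud et al. (2025) reach $O(t^{-8/7})$ with restarted inertia, assuming Lipschitz gradients and Hessians. Łojasiewicz arguments show that bounded trajectories of analytic problems have finite length (Attouch et al., 2013; Yamasaki and Tanaka, 2023; Hurault, 2026). This gives $o(1/t^2)$ on each fixed problem, with no control over how the bound depends on the prior. Theorem 3 shows that such a bound cannot hold uniformly.

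**Tools from Earlier Work.** The quadratic majorization behind Theorem 1 is known from mean shift (Fashing and Tomasi, 2005). The trace inequality in Lemma 1 comes from empirical Bayes theory (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020). Bounding near-critical values by polynomial approximation is due to Yomdin (1983). The use of a short algebraic curve that meets the relevant level sets follows D'Acunto and Kurdyka (2021), whose bounds have exponents that grow with the dimension. We also use the classical Lyapunov–Schmidt reduction, a Morse index argument in the style of Andreotti and Frankel (1959), and a variant of Nesterov's Chebyshev–Rosenbrock function (see Jarre, 2013).

**Our contribution.** (1) We extend the DRP guarantee to arbitrary $H$, with step-sizes that need no knowledge of the prior. (2) Our main result is a uniform rate of $(\log t)^{2\lfloor E\rfloor-4}/t^2$. It rests on a dimension-free quantitative Sard theorem for Gaussian mixtures. (3) We construct priors that attain this rate, including its logarithmic factor.

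## 3 Deep Restoration Prior

The operator $\mathsf R:\mathbb R^p\to\mathbb R^n$ is trained to recover $x\sim p_x$ from $s=Hx+\mathcal N(0,\sigma^2I)$. Here $H\in\mathbb R^{p\times n}$ is arbitrary and $\sigma>0$.

**Algorithm 1** (DRP; Hu et al., 2024). Given $x^0$ and $\gamma,\tau>0$, repeat for $k=1,2,\dots$

$$z^k=x^{k-1}-\gamma\tau\big(x^{k-1}-\mathsf R(Hx^{k-1})\big),\qquad x^k\in\operatorname*{arg\,min}_x\Big\{\tfrac12\|H(x-z^k)\|^2+\gamma g(x)\Big\}.\tag{1}$$

Any minimizer may be selected. With $p_s$ the density of $s$, the implicit regularizer is
$$h(x)=-\tau\sigma^2\log p_s(Hx).$$
We write $f^*=\inf f$ and $\eta=\gamma\tau$, and $\partial$ denotes the Fréchet subdifferential. Stationarity is measured by
$$w^k=\tfrac1\gamma H^{\mathsf T}H(x^{k-1}-x^k)+\nabla h(x^k)-\nabla h(x^{k-1}).$$

## 4 Convergence Analysis of DRP

We first treat general data terms and then prove the faster rate.

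**Assumption 1.** *The prior is a probability law with a finite mean, and $\mathsf R(s)=\mathbb E[x\mid s]$.*

The prior may be discrete, supported on a manifold, or unbounded.

**Assumption 2.** *The function $g$ takes values in $[0,\infty]$, $g(x^0)<\infty$, and the minimum in (1) is always attained.*

Any $g$ that is bounded below can be made nonnegative by adding a constant. For least squares, the minimum is attained for all $A$ and $H$.

**Assumption 3.** *Let $\ell\in(0,1]$ satisfy $\nabla^2h\preceq\tau\ell H^{\mathsf T}H$. The following number is positive:*
$$c_\star=\begin{cases}1/\eta-\ell/2&\text{if $g$ is convex},\\ (1/\eta-\ell)/2&\text{otherwise}.\end{cases}$$

This restricts only the step-size, because $\ell=1$ is always valid by Lemma 1. Thus $\gamma\tau<1$ suffices in general, and $\gamma\tau<2$ suffices for convex $g$. The step-sizes of Hu et al. (2024) are covered by $\ell=\min\{1,L/(\tau\mu)\}$.

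In place of a Lipschitz constant, our bounds use the *energy*
$$\mathcal E(x)=\frac{2g(x)}{\tau\sigma^2}-2\log\Big((2\pi\sigma^2)^{p/2}p_s(Hx)\Big)\ \ge0.$$
It equals $2f(x)/(\tau\sigma^2)$ up to an additive constant.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\mathcal E(x^0)\le E$. Then $f(x^k)$ is nonincreasing, $w^k\in\partial f(x^k)$, and for all $t\ge1$,*
$$\frac1t\sum_{k=1}^t\|w^k\|^2\le\frac{\tau\|H\|^2(1/\eta+2E+1)^2}{c_\star}\cdot\frac{f(x^0)-f^*}{t}.$$

No condition number of $H$ appears, so the theorem covers super-resolution and inpainting priors. The faster rate needs some structure in $g$.

**Assumption 4.** *The domain of $g$ is a union of $M$ sets, each relatively open in an affine subspace. On the $i$th set, $g(x)=\frac12\|A_ix-y_i\|^2+c_i$ with $c_i\ge0$.*

Least squares has $M=1$, with or without linear equality constraints. Larger $M$ allows polyhedral constraints, truncated quadratic losses, and the real phase-retrieval loss $\frac12\|\,|Ax|-y\|^2$. Neither convexity nor smoothness is required.

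**Theorem 2.** *Suppose Assumptions 1–4 hold and $\mathcal E(x^0)\le E$, where $E\ge2$. There is a constant $C$, depending only on $E$, $\eta$ and $c_\star$, such that for all $0<\varepsilon\le1/2$,*
$$\#\big\{k\ge1:\|w^k\|>\tau\sigma\|H\|\,\varepsilon\big\}\le CM\,\frac{(\log(1/\varepsilon))^{\lfloor E\rfloor-2}}{\varepsilon},$$
*and for all $t\ge3$,*
$$\min_{1\le k\le t}\|w^k\|^2\le CM^2\tau^2\sigma^2\|H\|^2\,\frac{(\log t)^{2\lfloor E\rfloor-4}}{t^2}.$$

Two facts explain the exponent. At energy at most $E$, the posterior covariance of $Hx/\sigma$ has trace at most $E$. The objective is therefore locally strongly convex in all but $r=\lfloor E\rfloor$ of the directions that affect it, and the problem reduces to an analytic function of $r$ variables. A topological obstruction then prevents this function from being constant. This lowers the exponent in the first bound from $r-1$ to $r-2$.

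## 5 Worst-Case Examples

All examples use $H=I$, $\sigma=\tau=1$ and $\gamma=\eta\in(0,2)$.

The dependence on $E$ in Theorem 2 cannot be replaced by a dependence on $f(x^0)-f^*$. Take $n=1$, $g=0$, $p_x=\mathcal N(0,4t-1)$ and $x^0=2\sqrt t$. Then $f(x^0)-f^*=1/2$, but
$$|w^k|^2=\frac1{4t}\Big(1-\frac\eta{4t}\Big)^{2k}\ge\frac1{16t}\qquad\text{for }k\le t.$$
The energy in this example is $1+\log(4t)$. At bounded energy, we have the following lower bound.

**Theorem 3.** *Fix an integer $r\ge2$, a number $E>r$, and $\eta\in(0,2)$. There is $c>0$ with the following property. For every sufficiently small $\varepsilon$, there are a dimension $n$, a compactly supported prior density, a least-squares $g$, and a point $x^0$ with $\mathcal E(x^0)<E$ such that*
$$\|w^k\|>\varepsilon\qquad\text{for all }\ 1\le k\le c\,\varepsilon^{-1}(\log(1/\varepsilon))^{r-2}.$$

For non-integer $E>2$, take $r=\lfloor E\rfloor$. Theorems 2 and 3 show that the worst-case number of DRP iterations needed to reach normalized accuracy $\varepsilon$ on least-squares problems is
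$$\Theta\big(\varepsilon^{-1}(\log(1/\varepsilon))^{\lfloor E\rfloor-2}\big).$$
Choosing $\varepsilon$ as a small multiple of $(\log t)^{r-2}/t$ shows that the second bound of Theorem 2 is also sharp. These examples satisfy the assumptions of Hu et al. (2024) on the prior, $g$, $h$ and $H$.

## 6 Conclusion

With an MMSE restoration operator, DRP needs neither an injective degradation nor a Lipschitz assumption. On least-squares problems of bounded initial energy, its worst-case complexity is $1/\varepsilon$ times an explicit power of $\log(1/\varepsilon)$. The earlier bound was $1/\varepsilon^2$.

## Limitations

The constant in Theorem 2 comes from a compactness argument and is not explicit. For realistic images, $E$ is large and can itself grow with the number of pixels. The theorem therefore identifies the worst-case order of convergence and does not predict practical iteration counts. The number of pieces $M$ can also be large. At integer $E\ge3$, our two complexity bounds differ by one logarithmic factor, and we claim no sharpness for $E\le2$. Data terms outside Assumption 4 are covered only by Theorem 1. All results assume exact MMSE estimation and exact solution of (1).

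## Appendix A: Theoretical Analysis of DRP

We write $|\cdot|$ for the Euclidean norm. A *potential* on $\mathbb R^d$, or on the sequence space $\ell^2$, is a function
$$\phi(u)=-\log\int e^{-|u-v|^2/2}\,d\nu(v),$$
where $\nu$ is a nonzero measure of total mass at most one. Potentials are nonnegative. They remain potentials after adding a nonnegative constant. They also remain potentials after restriction to a finite-dimensional affine subspace: project $\nu$ onto the subspace with weight $e^{-\operatorname{dist}^2/2}$.

Let $m(u)$ and $\Sigma(u)$ be the mean and covariance of the posterior $d\pi_u=e^{\phi(u)-|u-v|^2/2}d\nu$.

**Lemma 1.** *Every potential satisfies*
$$\nabla\phi(u)=u-m(u),\qquad\nabla^2\phi=I-\Sigma,\qquad|\nabla\phi|^2+\operatorname{tr}\Sigma\le2\phi.$$
*The set $\{2\phi\le E\}$ is covered by at most $2e^{E/2}$ closed balls of radius $2\sqrt{E+2}$ with centers in that set.*

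*Proof.* The identities follow by differentiating under the integral. Jensen's inequality gives
$$\exp\big(\tfrac12\mathbb E_{\pi_u}|u-v|^2\big)\le\mathbb E_{\pi_u}e^{|u-v|^2/2}\le e^{\phi(u)},$$
which is the stated inequality.

If $2\phi(u)\le E$, the ball of radius $\sqrt{E+2}$ about $u$ has $\nu$-mass at least $e^{-E/2}-e^{-E/2-1}\ge e^{-E/2}/2$. Take a maximal disjoint family of such balls and double their radii. ∎

### A.1 Proof of Theorem 1

Let $\phi$ be the potential of the law of $Hx/\sigma$. Set
$$G=\frac g{\tau\sigma^2},\qquad F(x)=G(x)+\phi(Hx/\sigma)=\tfrac12\mathcal E(x),\qquad u^k=\frac{Hx^k}\sigma,\qquad d^k=u^k-u^{k-1}.$$
Since $H\mathsf R(\sigma u)=\sigma m(u)$, Lemma 1 gives $Hz^k/\sigma=u^{k-1}-\eta\nabla\phi(u^{k-1})$. Hence $x^k$ minimizes
$$G(x)+\big\langle\nabla\phi(u^{k-1}),Hx/\sigma-u^{k-1}\big\rangle+\frac1{2\eta}|Hx/\sigma-u^{k-1}|^2.\tag2$$
Fermat's rule gives $w^k\in\partial f(x^k)$, and
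$$w^k=\tau\sigma H^{\mathsf T}\xi^k,\qquad\xi^k:=-d^k/\eta+\nabla\phi(u^k)-\nabla\phi(u^{k-1}).\tag3$$

Comparing (2) at $x^k$ and $x^{k-1}$ yields
$$G(x^k)+\langle\nabla\phi(u^{k-1}),d^k\rangle+\frac{|d^k|^2}{2\eta}\le G(x^{k-1}).$$
For convex $g$, the subgradient inequality at $x^k$ gives the same bound with $1/\eta$ in place of $1/(2\eta)$. By Assumption 3,
$$\phi(u^k)\le\phi(u^{k-1})+\langle\nabla\phi(u^{k-1}),d^k\rangle+\tfrac\ell2|d^k|^2.$$
Adding the two inequalities, we obtain
$$F(x^{k-1})-F(x^k)\ge c_\star|d^k|^2.\tag4$$
In particular, $2\phi(u^k)\le E$ for all $k$.

By Lemma 1, $\sqrt{2\phi}$ is 1-Lipschitz. If $|d^k|\le1$, then $2\phi\le(\sqrt E+\frac12)^2\le2E+1$ on the segment $[u^{k-1},u^k]$, so $\|\nabla^2\phi\|\le2E+1$ there. If $|d^k|>1$, we use $|\nabla\phi|\le\sqrt E$ at the two endpoints. In both cases,
$$|\nabla\phi(u^k)-\nabla\phi(u^{k-1})|\le(2E+1)|d^k|.$$
Therefore
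$$F(x^{k-1})-F(x^k)\ge c'|\xi^k|^2,\qquad c':=\frac{c_\star}{(1/\eta+2E+1)^2}.\tag5$$
Summing (5) and using (3) proves the theorem. ∎

### A.2 Proof of Theorem 2

The following proposition is proved in Appendix A.3.

**Proposition 1.** *Let $E\ge2$ and $r=\lfloor E\rfloor$. There is $C_E$ such that, for every $d$, every potential $\phi$ on $\mathbb R^d$ and every $0<\varepsilon\le1/2$, the set*
$$\{\phi(u):2\phi(u)\le E,\ |\nabla\phi(u)|\le\varepsilon\}$$
*is covered by at most $C_E\,\varepsilon^{-1}(\log(1/\varepsilon))^{r-2}$ intervals of length $\varepsilon^2$.*

Consider the $i$th piece in Assumption 4, which is relatively open in an affine subspace $\mathcal L_i$. Put $B_ix=(Hx/\sigma,\,A_ix/(\sigma\sqrt\tau))$. On this piece,
$$F(x)=\frac{c_i}{\tau\sigma^2}-\log\int\exp\Big(-\tfrac12\Big|B_ix-\Big(v,\frac{y_i}{\sigma\sqrt\tau}\Big)\Big|^2\Big)d\nu(v)=\Phi_i(B_ix),$$
where $\Phi_i$ is a potential on the affine space $B_i\mathcal L_i$.

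Suppose $x^k$ lies in this piece and $e$ is parallel to $\mathcal L_i$. The derivative of (2) at $x^k$ along $e$ vanishes, so
$$\langle\nabla\Phi_i(B_ix^k),B_ie\rangle=\langle\xi^k,He/\sigma\rangle\le|\xi^k|\,|B_ie|.$$
Thus $|\nabla\Phi_i(B_ix^k)|\le|\xi^k|$. By Proposition 1, the values $F(x^k)$ with $|\xi^k|\le\delta\le1/2$ lie in $C_EM\delta^{-1}(\log(1/\delta))^{r-2}$ intervals of length $\delta^2$.

By (5), the values $F(x^k)$ with $|\xi^k|>\delta/2$ are separated by at least $c'\delta^2/4$. Each interval therefore contains at most $1+4/c'$ of them. Also by (5), at most $2E/c'$ indices have $|\xi^k|>1/2$. Summing over the dyadic numbers $\delta\in(\varepsilon,1/2]$ gives
$$\#\{k:|\xi^k|>\varepsilon\}\le CM\varepsilon^{-1}(\log(1/\varepsilon))^{r-2}.$$
Together with (3), this is the first claim.

For the second claim, take $\varepsilon=(2C+1)M(\log t)^{r-2}/t\ge1/t$. If $\varepsilon\le1/2$, at most $t/2$ indices have $|\xi^k|>\varepsilon$. Otherwise, (5) gives $|\xi^1|^2\le E/(2c')\le2E\varepsilon^2/c'$. Enlarging $C$ completes the proof. ∎

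### A.3 Proof of Proposition 1

We need three lemmas. The first removes the dependence on the dimension. A potential on $\mathbb R^d\subset\ell^2$ extends to $\ell^2$ with the same $\nu$, and this preserves its values and gradients on $\mathbb R^d$. Let $\Pi_J$ be the projection onto the first $J$ coordinates.

**Lemma 2.** *Let $\phi_j$ be potentials on $\mathbb R^{d_j}$ with $2\phi_j(0)\le E$. After rotations and passage to a subsequence, there is a potential $\phi$ on $\ell^2$ such that:*

1. *the entire extensions of $e^{-\phi_j}$ converge to that of $e^{-\phi}$, uniformly on bounded subsets of the complexification of $\ell^2$;*
2. *the posterior mean $m$ of $\phi$ maps bounded sets to relatively compact sets.*

*Proof.* Put $d\mu_j=e^{-|v|^2/2}d\nu_j$ and $Z_j(u)=\int e^{\langle u,v\rangle}d\mu_j$, with the pairing extended bilinearly. Then $e^{-\phi_j(u)}=e^{-\langle u,u\rangle/2}Z_j(u)$.

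The matrix $\int vv^{\mathsf T}d\mu_j$ has trace at most one. Rotate so that it is diagonal with nonincreasing entries. Its $J$th entry is then at most $1/J$. For complex $u$ with $|u|\le B$, the Cauchy–Schwarz inequality and $\int e^{2B|v|}d\mu_j\le e^{2B^2}$ give
$$|Z_j(u)-Z_j(\Pi_Ju)|\le\int|\langle u-\Pi_Ju,v\rangle|\,e^{B|v|}d\mu_j\le\frac{Be^{B^2}}{\sqrt J}.\tag6$$

The second-moment bounds make $(\mu_j)$ tight on $\mathbb R^{\mathbb N}$ with the product topology. Pass to a weak limit $\mu$, which has mass at least $e^{-E/2}$. Lower semicontinuity gives $\int e^{|v|^2/2}d\mu\le1$. Hence $\mu$ is carried by $\ell^2$, and $d\nu=e^{|v|^2/2}d\mu$ defines a potential $\phi$. Let $Z$ be the Laplace transform of $\mu$.

For finitely supported $u$, the function $e^{\langle u,v\rangle}$ is continuous on $\mathbb R^{\mathbb N}$ and uniformly bounded in $L^2(\mu_j)$. Thus $Z_j(u)\to Z(u)$. By Montel's theorem, the convergence is locally uniform on each $\mathbb C^J$. Estimate (6) passes to $Z$, first for finitely supported $u$ and then for all $u$ by continuity. This proves the first claim.

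By (6) and Cauchy's estimates, $\nabla Z$ is a uniform limit on bounded sets of the maps $\nabla(Z\circ\Pi_J)$, which have finite-dimensional range. By Jensen's inequality, $Z$ is bounded away from zero on bounded real sets. Since $m=\nabla Z/Z$, the second claim follows. ∎

The next lemma is the topological obstruction. It is proved by widening the Gaussian kernel.

**Lemma 3.** *Let $r\ge1$, let $\phi$ be a potential on $\mathbb R^J$, and let $E'$ be a regular value of $2\phi$ with $\inf2\phi<E'<r+1$. Then $K=\{2\phi\le E'\}$ satisfies $H_r(K;\mathbb Z_2)=0$.*

*Proof.* For $t\ge1$, define
$$q_t(u)=\int e^{-|u-v|^2/(2t)}d\nu(v),\qquad K_t=\{q_t\ge e^{-E'/2}\}.$$
The sets $K_t$ are compact and increasing, and $K_1=K$. Since $\nu(\mathbb R^J)>e^{-E'/2}$, they eventually contain any given compact set.

If $2\phi(u)\ge E'$, then $\nu$ is not concentrated at $u$, so $\partial_tq_t(u)>0$. The equation $q_{\vartheta(u)}(u)=e^{-E'/2}$ therefore defines a smooth function $\vartheta\ge1$ on $\{2\phi\ge E'\}$. It equals one exactly on $\partial K$ and has no critical points there. Moreover, $K_t=K\cup\{\vartheta\le t\}$.

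At a critical point of $\vartheta$ with value $t$, implicit differentiation gives $\nabla q_t=0$ and
$$\nabla^2\vartheta=\frac{q_t}{\partial_tq_t}\,\nabla^2(-\log q_t).$$
After rescaling space by $\sqrt t$, the function $-\log q_t$ is a potential with value $E'/2$ at this point. By Lemma 1, its posterior covariance has trace less than $r+1$. Hence $\nabla^2\vartheta$ has at most $r$ nonpositive eigenvalues.

Choose a regular value $t$ so large that $K_t$ contains the convex hull of $K$. On $\{1\le\vartheta\le t\}$, approximate $\vartheta$ in $C^2$ by a Morse function that agrees with it near the boundary. For a close enough approximation, all indices are at most $r$. Up to homotopy, $K_t$ is then obtained from $K$ by attaching cells of dimension at most $r$ (Milnor, 1963).

It follows that $H_{r+1}(K_t,K;\mathbb Z_2)=0$, so $H_r(K;\mathbb Z_2)\to H_r(K_t;\mathbb Z_2)$ is injective. This map is zero, because it factors through the convex hull of $K$. ∎

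The last lemma shows that a nonconstant limit saves one logarithm.

**Lemma 4.** *Let $r\ge2$. Let $\Psi_j\to\Psi$ uniformly on a ball about $0\in\mathbb C^r$, with all functions holomorphic and real on $\mathbb R^r$. Suppose $\Psi$ is nonconstant, $\nabla\Psi(0)=0$, and $0<\varepsilon_j\to0$. Then $0$ has a neighborhood $U\subset\mathbb R^r$ such that*
$$\{\Psi_j(a):a\in U,\ |\nabla\Psi_j(a)|\le\varepsilon_j\}$$
*is covered by $O(\varepsilon_j^{-1}(\log(1/\varepsilon_j))^{r-2})$ intervals of length $\varepsilon_j^2$.*

*Proof.* Take $j$ large and write $\varepsilon=\varepsilon_j$. All constants are independent of $j$.

Let $m\ge2$ be the degree of the first nonconstant homogeneous term of $\Psi$. After a rotation, $\partial_i^m\Psi(0)\ne0$ for every $i$. We take $U$ small enough that $|\partial_i^m\Psi_j|\ge c>0$ on $U$, and that $U$ lies in the polydiscs of Step 1. Put $S=\{a\in U:|\nabla\Psi_j(a)|\le\varepsilon\}$.

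*Step 1: approximation with bounded degree in one variable.* Fix $i$ and write $a=(a',a_i)$. By the argument principle, there are $\rho>0$ and a polydisc of values $a'$ on which the following holds. The function $\partial_i\Psi_j(a',\cdot)$ has exactly $m-1$ zeros in $|a_i|\le\rho$, and it is uniformly bounded away from zero on $\rho/2\le|a_i|\le\rho$.

Let $W(a',\cdot)$ be the monic polynomial with these zeros, raised to the power $m+3$. The remainder in the Weierstrass division of $\Psi_j$ by $W$ is
$$\widetilde\Psi(a)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}\Psi_j(a',\zeta)\,\frac{W(a',\zeta)-W(a',a_i)}{W(a',\zeta)(\zeta-a_i)}\,d\zeta.$$
It is real on real points. It is a polynomial of bounded degree in $a_i$, with uniformly bounded holomorphic coefficients.

The quotient $(\Psi_j-\widetilde\Psi)/(\partial_i\Psi_j)^{m+3}$ is holomorphic, and it is uniformly bounded by the maximum principle. On a smaller polydisc, all derivatives of $\Psi_j-\widetilde\Psi$ of order at most $m$ are therefore $O(|\partial_i\Psi_j|^3)$.

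Truncate the Taylor series of $\widetilde\Psi$ in $a'$ at degree $N=\lceil C\log(1/\varepsilon)\rceil$. For large $C$, this gives a real polynomial $P_i$, of degree at most $N$ in $a'$ and $O(1)$ in $a_i$, such that
$$|\partial^\alpha(\Psi_j-P_i)|=O(\varepsilon^3)\quad\text{on }S,\qquad|\alpha|\le m.\tag7$$

*Step 2: splitting $S$.* Put $\delta_s=\varepsilon^{(m+1-s)/m}$ and $D_s=\max_{|\alpha|=s}|\partial^\alpha\Psi_j|$. On $S$ we have $D_1\le\delta_1$ and $D_m>\delta_m$. Each $a\in S$ thus admits $1\le s<m$, a multi-index $\alpha$ with $|\alpha|=s$, and an index $i$ such that
$$D_s(a)\le\delta_s,\qquad|\partial_i\partial^\alpha\Psi_j(a)|=D_{s+1}(a)>\delta_{s+1}.$$
There are boundedly many pairs $(\alpha,i)$, so we fix one. Set $P=P_i$ and $Q=\partial^\alpha P$. On $\Omega=\{\partial_iQ\ne0\}\subset\mathbb R^r$, define
$$\Theta(a)=|a|^2+\frac{|\nabla P|^2}{\varepsilon^2}+\frac{Q^2}{\delta_s^2}+\frac{\delta_{s+1}^2+|\nabla Q|^2}{(\partial_iQ)^2}.$$
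The sublevel sets of $\Theta$ are compact. By (7), the points of $S$ assigned to $(\alpha,i)$ lie in $S'=\{\Theta\le C_1\}$ for a constant $C_1$. Again by (7), it suffices to cover $P(S')$.

*Step 3: a curve through almost every level.* By Sard's theorem, the map $(a,\lambda)\mapsto\nabla\Theta(a)-\lambda\nabla P(a)$ on $\Omega\times\mathbb R$ has a regular value $e$ with $|e|\le1$. Its preimage is a smooth one-dimensional manifold.

Let $y\in P(S')$ be a regular value of $P$. The function $\Theta(a)-\langle e,a\rangle$ is at least $(\Theta(a)-1)/2$. It therefore attains its minimum over $\Omega\cap\{P=y\}$, at a point where $\Theta<C_2$ for a constant $C_2$. By the Lagrange multiplier rule, this point lifts to
$$\Gamma=\{(a,\lambda):\nabla\Theta-\lambda\nabla P=e,\ \Theta<C_2\}.$$
Critical values of $P$ form a null set, and $|\nabla P|=O(\varepsilon)$ on $\Gamma$. Hence
$$\operatorname{Leb}P(S')\le\int_\Gamma|dP|\le C\varepsilon\sum_{l=1}^r\int_\Gamma|da_l|.\tag8$$

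*Step 4: the length of the curve.* We use the bihomogeneous Bézout bound (Morgan and Sommese, 1987). A system of $r+1$ polynomial equations on $\mathbb C^{r-1}\times\mathbb C^2$, of bidegrees at most $(p_l,q_l)$, has at most as many isolated solutions as the coefficient of $X^{r-1}Y^2$ in $\prod_l(p_lX+q_lY)$.

After multiplication by $(\partial_iQ)^3$, the $r$ equations of $\Gamma$ have degree $O(N)$ in $a'$ and $O(1)$ in $(a_i,\lambda)$. Add one more equation, either $a_l=t$ with $l\ne i$, or $Q=t$. For almost every $t$, all solutions on $\Gamma$ are nondegenerate, and hence isolated over $\mathbb C$. Their number is $O(N^{r-2})$ in the first case and $O(N^{r-1})$ in the second.

On $\Gamma$ we have $|a_l|=O(1)$ and $|Q|=O(\delta_s)$. Integrating the counts over $t$ gives
$$\int_\Gamma|da_l|=O(N^{r-2})\quad(l\ne i),\qquad\int_\Gamma|dQ|=O(\delta_sN^{r-1}).$$
We also have $|\partial_iQ|\ge c\max\{\delta_{s+1},|\nabla Q|\}$ on $\Gamma$, so
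$$|da_i|\le\frac{C|dQ|}{\delta_{s+1}}+C\sum_{l\ne i}|da_l|.$$
Since $\delta_s/\delta_{s+1}=\varepsilon^{1/m}=O(1/N)$, the $i$th integral in (8) is also $O(N^{r-2})$. Thus $\operatorname{Leb}P(S')=O(\varepsilon N^{r-2})$.

Finally, $S'$ is defined in $\mathbb R^r$ by the single polynomial inequality $(\partial_iQ)^2(\Theta-C_1)\le0$, of degree $O(N)$. Such a set has $O(N^r)$ connected components (Milnor, 1964). Hence $P(S')$ is a union of $O(N^r)$ intervals. It is covered by $O(N^{r-2}/\varepsilon+N^r)=O(N^{r-2}/\varepsilon)$ intervals of length $\varepsilon^2$. ∎

*Proof of Proposition 1.* Suppose the proposition fails. Using the covering in Lemma 1 and translating, we find potentials $\phi_j$ with $2\phi_j(0)\le E$, numbers $\varepsilon_j$, and sets
$$S_j=\{u:|u|\le2\sqrt{E+2},\ 2\phi_j(u)\le E,\ |\nabla\phi_j(u)|\le\varepsilon_j\}$$
with the following property. The number of intervals of length $\varepsilon_j^2$ needed to cover $\phi_j(S_j)$, divided by $\varepsilon_j^{-1}(\log(1/\varepsilon_j))^{r-2}$, tends to infinity. Since $\phi_j(S_j)\subset[0,E/2]$, we have $\varepsilon_j\to0$.

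Apply Lemma 2 and let $\mathcal K=\{\nabla\phi=0,\ 2\phi\le E\}$. This set is closed, is bounded by Lemma 1, and is fixed pointwise by $m$. It is therefore compact. If $u_j\in S_j$, then $u_j-m(u_j)\to0$, so every subsequence of $(u_j)$ has a cluster point in $\mathcal K$. Every neighborhood of $\mathcal K$ thus contains $S_j$ for large $j$.

To reach a contradiction, it suffices to prove the claimed covering bound in a neighborhood of each $\bar u\in\mathcal K$.

*Reduction to $r$ variables.* Let $V$ be spanned by eigenvectors for the $r$ largest eigenvalues of $\Sigma(\bar u)$. Write $u=\bar u+a+b$ with $a\in V$ and $b\in V^\perp$. By Lemma 1,
$$\mathcal A:=\nabla^2_{bb}\phi(\bar u)\succeq\Big(1-\frac E{r+1}\Big)I\succ0.$$
On a small complex ball about $\bar u$, the functions $\phi_j$ are holomorphic and converge uniformly with their derivatives. For small complex $a$ and large $j$, the map
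$$b\mapsto b-\mathcal A^{-1}\nabla_b\phi_j(\bar u+a+b)$$
is then a $\frac12$-contraction of a fixed small closed ball. Its fixed point $b_j(a)$ is holomorphic and is real for real $a$. It converges uniformly to the corresponding fixed point $b(a)$ for $\phi$. Hence
$$\Psi_j(a):=\phi_j(\bar u+a+b_j(a))\ \longrightarrow\ \Psi(a):=\phi(\bar u+a+b(a))$$
uniformly on a complex ball in $\mathbb C^r$, and $\nabla\Psi(0)=0$.

Near $\bar u$, the functions $\phi_j$ are uniformly strongly convex in $b$ and have bounded Hessians. A point $u=\bar u+a+b\in S_j$ in this neighborhood therefore satisfies
$$|b-b_j(a)|\le C\varepsilon_j,\qquad|\nabla\Psi_j(a)|\le C\varepsilon_j,\qquad|\phi_j(u)-\Psi_j(a)|\le C\varepsilon_j^2.$$
Lemma 4, applied with $C\varepsilon_j$, gives the required bound provided that $\Psi$ is nonconstant.

*The reduced function is nonconstant.* Near any point of $\mathcal K$, the critical set of $\phi$ is the graph of $b(\cdot)$ over $\{\nabla\Psi=0\}$. If $\Psi$ is constant, this is an $r$-dimensional manifold on which $\phi$ is constant. Otherwise, by analyticity, it has zero $r$-dimensional Hausdorff measure.

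Suppose the first case occurs at $\bar u$. Let $\mathcal M\subset\mathcal K$ be the set of critical points at level $\phi(\bar u)$ near which the critical set is an $r$-dimensional submanifold. The second case cannot occur at a point in the closure of $\mathcal M$. Hence $\mathcal M$ is a nonempty compact $r$-manifold without boundary, and $H_r(\mathcal M;\mathbb Z_2)\ne0$.

Strong convexity in $b$ and compactness give $c_1,\rho>0$ such that
$$\phi(u)\ge\phi(\bar u)+c_1\operatorname{dist}(u,\mathcal M)^2\quad\text{on }\ \mathcal T=\{\operatorname{dist}(\cdot,\mathcal M)\le\rho\}.\tag9$$
Compact manifolds are absolute neighborhood retracts. After decreasing $\rho$, we may therefore assume that $\mathcal T$ retracts onto $\mathcal M$.

Fix $E_0<E_1$ strictly between $2\phi(\bar u)$ and $\min\{r+1,\ 2\phi(\bar u)+2c_1\rho^2\}$. For large $J$, every $u\in\mathcal M$ satisfies $|u-\Pi_Ju|\le\rho$ and $2\phi(\Pi_Ju)<E_0$. Choose a regular value $E'\in(E_0,E_1)$ of $2\phi|_{\mathbb R^J}$, and let $K=\{u\in\mathbb R^J:2\phi(u)\le E'\}$.

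The map $\Pi_J:\mathcal M\to K\cap\mathcal T$, followed by the retraction, is homotopic to the identity via the retracted segments $[u,\Pi_Ju]$. So $H_r(K\cap\mathcal T;\mathbb Z_2)\ne0$. By (9), no point of $K$ has distance exactly $\rho$ from $\mathcal M$. Thus $K\cap\mathcal T$ is open and closed in $K$, and $H_r(K;\mathbb Z_2)\ne0$. This contradicts Lemma 3. ∎

### A.4 Proof of Theorem 3

We first take $g=0$, so that DRP is the iteration $u^{k+1}=u^k-\eta\nabla\phi(u^k)$, and $w^k=\nabla\phi(u^k)$. We construct a potential with a sphere of local minimizers, and then perturb it to create a long valley on that sphere.

Let $\mathbb S\subset\mathbb R^r$ be the unit sphere with its uniform probability measure $d\omega$. Let $N$ be a large integer, fixed in Step 4. Constants depend only on $r$, $E$ and $\eta$.

*Step 1: a sphere of local minimizers.* The potential of the uniform law on $R\,\mathbb S$ has radial profile
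$$\psi_0(s)=\frac{s^2+R^2}2-\log\int e^{Rs\omega_1}d\omega=\frac{R^2}2+\Big(1-\frac{R^2}r\Big)\frac{s^2}2+\frac{R^4s^4}{4r^2(r+2)}+O(s^6).$$
Fix $R^2\in(r,E)$ close to $r$. Then $\psi_0$ has a nondegenerate local minimum at a positive radius, with value below $R^2/2$.

Let $(Y_{jl})_{l\le d_j}$ be a real orthonormal basis of the spherical harmonics of degree $j$. Recall that $\sum_lY_{jl}^2=d_j=O(j^{r-2})$. For $0<\beta\le1/2$, define
$$Y(\omega)=\big(\beta\alpha_jY_{jl}(\omega)\big)_{1\le j\le2N,\ l\le d_j},\qquad\alpha_j^2=\frac1{2j^2d_j}.$$
The norm $|Y(\omega)|$ is constant and at most $\beta$. Let $\phi_1(a,b)$ be the potential of the law of $(R\omega,Y(\omega))$. It is invariant under the induced orthogonal action of $O(r)$.

The posterior covariance satisfies $\|\Sigma_{bb}\|\le\beta^2$ and $\|\Sigma_{ab}\|\le R\beta$. So $\phi_1(a,\cdot)$ is $\frac34$-strongly convex. Its minimizer $b(a)$ is the fixed point of the contraction $b\mapsto\mathbb E_{\pi_{(a,b)}}Y$. The map $a\mapsto b(a)$ is equivariant, bounded by $\beta$, and $2R\beta$-Lipschitz.

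The function $\phi_1(a,b(a))=\psi(|a|)$ is radial. Its gradient and Hessian are
$$a-R\,\mathbb E\omega\qquad\text{and}\qquad I-\Sigma_{aa}-\Sigma_{ab}(I-\Sigma_{bb})^{-1}\Sigma_{ba},$$
with moments taken under the posterior. Since $|\langle b(a),Y\rangle|\le\beta^2$, the posterior density of $\omega$ is within a factor $e^{\pm2\beta^2}$ of the one for $\beta=0$. Hence $\psi-\psi_0=O(\beta^2)$ in $C^2$, uniformly in $N$.

Fix $\beta$ small. Then $\psi$ has a local minimum $\rho$ near that of $\psi_0$, with $2\psi(\rho)<R^2$. Moreover, $\psi''\ge c$ on $|s-\rho|\le c_1$, for a constant $c_1<\rho/2$. Put $u(\theta)=(\rho\theta,b(\rho\theta))$. For $u=(s\theta,b)$ with $\theta\in\mathbb S$ and $|s-\rho|\le c_1$, we obtain
$$\phi_1(u)-\psi(\rho)\ge c\,|u-u(\theta)|^2.\tag{10}$$

*Step 2: inverting posterior averaging.* At $u(\theta)$, the posterior density of $\omega$ is $e^{\kappa(\theta,\omega)}/Z$, where
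$$\kappa(\theta,\omega)=R\rho\langle\theta,\omega\rangle+\langle b(\rho\theta),Y(\omega)\rangle.$$
By equivariance, $\kappa$ depends only on $\langle\theta,\omega\rangle$, and $Z\le e^{R\rho+1}$ is constant. Let $\mathsf T$ be the Markov operator with kernel $e^\kappa/Z$. By the Funk–Hecke theorem, it acts on harmonics of degree $j$ as a scalar $\lambda_j\le1$. The fixed-point equation $b(\rho\theta)=(\mathsf TY)(\theta)$ gives
$$\kappa(\theta,\omega)=R\rho\langle\theta,\omega\rangle+\beta^2\sum_{j=1}^{2N}\alpha_j^2\lambda_j\sum_lY_{jl}(\theta)Y_{jl}(\omega).\tag{11}$$

The kernel $\kappa$ is positive semidefinite. To see this, iterate the contraction from $b=0$. The first kernel is positive semidefinite. If the current kernel is positive semidefinite, so is its pointwise exponential, by the Schur product theorem. The next kernel then has the form (11) with nonnegative coefficients. The property passes to the limit.

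Let $\zeta_j(\theta)=(\theta_1+\mathrm i\theta_2)^j$, a harmonic of degree $j$. Integrating over $\{\theta_1^2+\theta_2^2\ge1-1/(2j)\}$ shows that $cj^{-r}\le\|\zeta_j\|_2^2\le1$. By (11), we have $\kappa\succeq\beta^2\alpha_j^2\lambda_j\,\zeta_j\otimes\bar\zeta_j$ for $1\le j\le2N$. The Schur product theorem now gives, with pointwise powers,
$$e^\kappa\succeq\tfrac12\kappa^2\succeq\tfrac12\beta^4\alpha_i^2\alpha_j^2\lambda_i\lambda_j\ \zeta_{i+j}\otimes\bar\zeta_{i+j}.$$
Testing against $\zeta_{i+j}$ yields
$$\lambda_j\ge j^{-C}\lambda_{\lfloor j/2\rfloor}\lambda_{\lceil j/2\rceil}\qquad(2\le j\le2N).$$
Also, $e^\kappa\succeq\kappa$ gives $\lambda_1\ge R\rho/(rZ)\ge c$.

The numbers $\Lambda_i=\max\{-\log\lambda_j:1\le j\le\min(2^i,2N)\}$ therefore satisfy $\Lambda_i\le2\Lambda_{i-1}+Ci$. So $\Lambda_i=O(2^i)$, and $\lambda_j\ge e^{-CN}$ for all $j\le2N$. Expanding in harmonics, every real polynomial $P$ of degree at most $2N$ can be written on $\mathbb S$ as
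$$P=\mathsf T\chi,\qquad\|\chi\|_\infty\le e^{CN}\|P\|_\infty.\tag{12}$$

*Step 3: a long valley.* Let $T_N$ be the Chebyshev polynomial of degree $N$. Put $z_i=2\sqrt r\,\theta_i$ for $i<r$, and define
$$P(\theta)=-z_1+e^N\sum_{i=1}^{r-2}\big(z_{i+1}-T_N(z_i)\big)^2,\qquad L=N^{r-2}.$$
On $\mathbb S$ we have $-2\sqrt r\le P\le e^{CN}$. Let $\mathcal D=\{\theta\in\mathbb S:|z_1|\le3/4,\ P\le1\}$.

On $\mathcal D$, we have $|z_{i+1}-T_N(z_i)|\le2e^{-N/2}$. The first two derivatives of $T_N$ are polynomially bounded in $N$ on $[-1-N^{-2},1+N^{-2}]$. Define $X_1=1$ and $X_{i+1}=T_N'(z_i)X_i$. Induction on $i$ gives, uniformly on $\mathcal D$,
$$z_i=T_{N^{i-1}}(z_1)+O(N^Ce^{-N/2}),\qquad X_i=T'_{N^{i-1}}(z_1)+O(N^Ce^{-N/2}).\tag{13}$$
In particular, $\theta_r^2\ge1/2$ on $\mathcal D$, so $z$ is a local coordinate system with bounded distortion.

Since $|T_j'(z_1)|\le2j$ for $|z_1|\le3/4$, we have $|X|\le CL$. Differentiation along $X$ annihilates each $z_{i+1}-T_N(z_i)$, so $\langle X,\nabla_zP\rangle=-1$. Therefore
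$$|\nabla_{\mathbb S}P|\ge c/L\quad\text{on }\mathcal D.\tag{14}$$

*Step 4: the prior.* By (12), $P=\mathsf T\chi$ with $\|\chi\|_\infty\le B:=e^{C_0N}$. Choose
$$N=\Big\lfloor\frac{\log(1/\varepsilon)}{10C_0}\Big\rfloor,\qquad\delta=C_1L\varepsilon,$$
where the constant $C_1$ is fixed in Step 5. Then $B\le\varepsilon^{-1/10}$ and $NB\sqrt{\delta B}=o(1/L)$ as $\varepsilon\to0$.

Let the prior be the law of $(R\omega,Y(\omega))$, where $\omega$ has density proportional to $1-\delta\chi$. Let $Q(u)$ be the expectation of $\chi$ under the posterior of $\phi_1$ at $u$. The potential of this prior is
$$\phi=\phi_1-\log(1-\delta Q)+\log\Big(1-\delta\int\chi\,d\omega\Big).$$
By construction, $Q(u(\theta))=P(\theta)$. The prior is supported in the ball of radius $R+1$. Hence $Q$ and its first two derivatives are $O(B)$ everywhere, and $\nabla^2\phi_1$ is bounded.

Choose $\theta^0$ with $z_1=0$ and $z_{i+1}=T_N(z_i)$, and start at $u^0=u(\theta^0)$. Then $Q(u^0)=0$ and $2\phi(u^0)\le R^2+O(\delta B)<E$.

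*Step 5: the trajectory.* Write $u^k=(s^k\theta^k,b^k)$ with $s^k\ge0$ and $\theta^k\in\mathbb S$. Suppose $|s^k-\rho|\le c_1$. By (4), (10) and the inequality $-\log(1-x)\ge x$,
$$0\ge\phi(u^k)-\phi(u^0)\ge c\,|u^k-u(\theta^k)|^2+\delta Q(u^k).\tag{15}$$
Since $\nabla\phi_1(u(\theta^k))=0$, it follows that
$$|u^k-u(\theta^k)|+|u^{k+1}-u^k|\le C\sqrt{\delta B}.\tag{16}$$
For small $\varepsilon$, this gives $|s^{k+1}-\rho|\le c_1$. By induction, (15) and (16) hold for all $k$.

By (16), $Q(u^k)=P(\theta^k)+o(1)$. Then (15) gives $P(\theta^k)\le1$ and $\phi(u^0)-\phi(u^k)\le C\delta$. By (4),
$$\sum_{k\ge0}|u^{k+1}-u^k|^2\le C\delta.\tag{17}$$

Next, suppose $\theta^k\in\mathcal D$. Consider the planar rotations that move $\theta^k$ at unit speed in the direction of $\nabla_{\mathbb S}P(\theta^k)$. Let $\Omega$ be the generator of their action on $(a,b)$. On harmonics of degree $j$, this action has frequencies at most $j$, so $\|\Omega\|\le2N$. Equivariance gives
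$$\langle\nabla\phi_1(u),\Omega u\rangle=0\ \text{ for all }u,\qquad\langle\nabla Q(u(\theta^k)),\Omega u(\theta^k)\rangle=|\nabla_{\mathbb S}P(\theta^k)|.$$
Because $\theta\mapsto u(\theta)$ is uniformly Lipschitz, (16) gives $|\Omega u^k|\le C$. By (14) and (16),
$$C|\nabla\phi(u^k)|\ge\frac{\delta\,\langle\nabla Q(u^k),\Omega u^k\rangle}{1-\delta Q(u^k)}\ge\frac\delta2\Big(\frac cL-CNB\sqrt{\delta B}\Big)\ge\frac{c\delta}{4L}.$$
For small $\varepsilon$, these constants do not depend on $C_1$. Fix $C_1$ large enough that $|\nabla\phi(u^k)|>\varepsilon$ whenever $\theta^k\in\mathcal D$.

Let $t_*$ be the first index with $|z_1|>1/2$. It is finite, since otherwise every step would have length greater than $\eta\varepsilon$, contradicting (17). By (16), $\theta^k\in\mathcal D$ for all $k\le t_*$. Thus $|\nabla\phi(u^k)|>\varepsilon$ for these $k$.

Up to time $t_*$, the coordinate $z_1$ crosses $[0,1/2]$ or $[-1/2,0]$ in steps of size $o(1/L)$. If $r\ge3$, the polynomial $T_L$ has slope $O(L)$ on that interval and alternates between $1$ and $-1$ at least $cL$ times. By (13), $z_{r-1}$ then has total variation at least $cL$. If $r=2$, the same holds because $L=1$.

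The path therefore has length at least $cL$. The Cauchy–Schwarz inequality and (17) give
$$t_*\ge\frac{cL^2}\delta\ge c'\,\frac{(\log(1/\varepsilon))^{r-2}}\varepsilon.$$

Finally, convolve the prior with the uniform law on a ball of radius $\varsigma>0$, and take $g(x)=\frac12\|\varsigma x\|^2$. As $\varsigma\to0$, the initial energy, the first $t_*$ iterates and their gradients converge to those above. The finitely many strict inequalities therefore persist for small $\varsigma$. The resulting prior has a compactly supported density, and $\nabla h$ is Lipschitz by Lemma 1. ∎
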